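\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,times,xspace}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\I}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softelim}{\texttt{SoftElim}\xspace}

\title{Soft Elimination in One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\softelim is a softmax bandit policy whose exploration parameter $\theta$ can be
learned by gradient ascent. Boutilier et al.\ proved that its regret is
logarithmic when $\theta = 8$. We give a short proof of their theorem, with its
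stated constants. One deterministic inequality bounds the probability of pulling
a suboptimal arm, and the theorem follows by summing it over rounds. The proof
needs no burn-in phase, concentration events, or peeling, and its only outside
ingredient is Hoeffding's inequality. Without extra work, it covers all
$\theta > 1$ and lowers the leading constant at $\theta = 8$ from about $103$
to $36$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{stochastic bandit} \cite{lai85,auer02,lattimore20}, an agent chooses
repeatedly among arms with unknown reward distributions and sees only the reward
of its choice. Its \emph{regret} is the expected reward that it loses by not
always choosing the best arm. To keep the regret low, the agent must give up on
arms that look bad, and yet return to the best arm when that arm looks bad by
chance.

\citet{boutilier20} learn bandit policies by gradient ascent. For this purpose
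they study \softelim, a differentiable policy that is also known as
\emph{Maillard sampling} \cite{maillard11,bian22}. Their main analytical result,
and the subject of this paper, is a logarithmic bound on its regret. The proofs
of such bounds that we know sort the rounds by how often the arms have been
pulled and by which estimates are accurate. Each class of rounds then gets its
own argument.

We avoid this sorting in three steps. First, we describe the estimation error of
an arm by one positive number, whose mean decays geometrically with the number
of pulls. Second, we bound the probability of pulling a suboptimal arm by this
number for that arm and for the best arm. The bound holds for every history.
Finally, we sum the bound over rounds, which leaves one elementary integral.

\section{Setting}
\label{sec:setting}

There are $K$ arms and $n$ rounds, and $[K] = \set{1, \dots, K}$. A
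\emph{problem instance} $P$ is a distribution on $[0, 1]^K$. The reward vectors
of the rounds are drawn i.i.d.\ from $P$. In round $t$, the agent pulls an arm
$I_t$ and observes the corresponding coordinate. The \emph{history} $H_t$ lists
the pulls and observations up to round $t$. We write $T_{j, t}$ for the number
of pulls of arm $j$ in $H_t$ and $\hat{\mu}_{j, t}$ for their average reward.

Arm $j$ has mean $\mu_j$ and \emph{gap} $\Delta_j = \mu_1 - \mu_j$, and arm $1$
is optimal. The \emph{expected $n$-round regret} of a policy with parameter
$\theta$ is
\begin{align*}
  R(n, P; \theta) = \sum_{i = 2}^K \Delta_i \, \E{T_{i, n}}\,.
\end{align*}
As is customary \cite[Section 4.6]{lattimore20}, we draw an infinite i.i.d.\
sequence of rewards for each arm in advance, independently across arms, and
reveal its $s$-th entry at the $s$-th pull. This leaves the law of the history
unchanged. Indeed, given $H_{t - 1}$ and $I_t = j$, the observation follows the
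$j$-th marginal of $P$ in both models. Let $\bar{\mu}_{j, s}$ be the average of
the first $s$ entries for arm $j$, so that
$\hat{\mu}_{j, t} = \bar{\mu}_{j, T_{j, t}}$. \emph{Hoeffding's inequality}
\cite{hoeffding63} states that, for any fixed $s \geq 1$ and $x \geq 0$,
\begin{align}
  \prob{|\bar{\mu}_{j, s} - \mu_j| \geq x} \leq 2 \exp[-2 s x^2]\,.
  \label{eq:hoeffding}
\end{align}

\section{Algorithm \softelim}
\label{sec:softelim}

\softelim spends its first $K$ rounds on one pull of every arm. In round
$t > K$, it computes the \emph{empirical gaps} $g_{j, t}$ and \emph{weights}
$w_{j, t}$, and draws arm $j$ with probability $p_{j, t}$, where
\begin{align*}
  g_{j, t} = \max_{k \in [K]} \hat{\mu}_{k, t - 1} - \hat{\mu}_{j, t - 1}\,,
  \quad
  w_{j, t} = \exp\left[- \frac{2}{\theta} \, T_{j, t - 1} \, g_{j, t}^2\right],
  \quad
  p_{j, t} = \frac{w_{j, t}}{\sum_{k = 1}^K w_{k, t}}\,.
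\end{align*}
An empirically best arm has weight $1$, and hence
$p_{j, t} \leq w_{j, t} \leq 1$ for all arms $j$.

\begin{theorem}
\label{thm:regret}
Let $P$ be any problem instance with $\mu_1 > \max_{i > 1} \mu_i$. Let
$n \geq 1$, $\theta > 1$, and $C = (\theta + 1) / (\theta - 1)$. Then the regret
of \softelim satisfies
\begin{align}
  R(n, P; \theta)
  \leq \sum_{i = 2}^K
  \left[\frac{9 \theta}{2 \Delta_i} (\log n + 2 C) + \Delta_i\right].
  \label{eq:general}
\end{align}
In particular,
\begin{align}
  R(n, P; 8)
  \leq \sum_{i = 2}^K
  \left[(2 e + 1) \left(16 \Delta_i^{-1} \log n + \Delta_i\right) +
  5 \Delta_i\right].
  \label{eq:original}
\end{align}
\end{theorem}

Bound \eqref{eq:original} is the theorem of \citet[Section 5.2]{boutilier20},
with the summand of the optimal arm, where $\Delta_1 = 0$, left out.
Appendix~\ref{sec:analysis} contains the complete proof. Its main step is
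inequality \eqref{eq:key}.

\section{Related Work}
\label{sec:related work}

\softelim is the squared-distance version of the minimum empirical divergence
policy of \citet{honda11}, who already use the bound $p_{j, t} \leq w_{j, t}$.
\citet{maillard11} proposed it with $\theta = 1$, and \citet{kveton20} extended
it to contextual bandits.

Two proofs are closest to this one. \citet[Appendix C]{boutilier20} choose a
threshold on the number of pulls and divide the rounds into three classes. They
split two of the classes again on concentration events, apply union bounds, and
control an exponential moment by \emph{peeling}, that is, by cutting the
estimation error into slices. \citet{bian22} use a burn-in term and three
further terms, which are bounded by the sampling rule, by a tail inequality, and
by peeling into a double series. Their result covers $\theta \geq 1$ and has a
leading constant arbitrarily close to $\theta / 2$, so it is sharper than
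\eqref{eq:general} for large $n$. For $\theta > 1$, a moment bound could replace
their peeling, but the four terms would remain. In our proof, one inequality
takes the place of the decomposition, and one moment bound serves both arms.

Later analyses treat more general or related policies. \citet{qin23,qin25} study
Kullback-Leibler versions, and the second paper allows inflated temperatures and
again has four cases. \citet{baudry23} give sufficient conditions for
logarithmic regret of a broad class of randomized policies. \citet{wang26}
analyzes a softmax policy based on the profile likelihood. That proof uses the
exponential moment of a squared error, as we do, within three terms, one of
which is split into five.

Several of our ingredients are borrowed. Charging pulls of a suboptimal arm to
pulls of the optimal arm, and cutting the gap into thirds, come from the
analysis of Thompson sampling by \citet{agrawal13}. The charging step for
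\softelim is in both \cite{boutilier20} and \cite{bian22}. The moment bound is a
standard fact about sub-Gaussian variables, and \cite{boutilier20} applies a
version of it to the optimal arm. Our contribution is the choice
\eqref{eq:phi}, the inequality \eqref{eq:key}, and the resulting shorter
argument.

\section{Conclusions}
\label{sec:conclusions}

The regret bound of \softelim follows from one comparison of two arms that is
valid for every history. Since the rewards enter only through
\eqref{eq:hoeffding}, the proof also applies to sub-Gaussian rewards with
variance proxy $1 / 4$.

The argument does not reach $\theta = 1$, where $C$ is infinite, and it does not
recover the leading constant of \citet{bian22}. We do not know whether these
refinements have an equally short proof.

\clearpage
\appendix

\section{Analysis of \softelim}
\label{sec:analysis}

Appendix~\ref{sec:informal} explains the idea. The proof in
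Appendix~\ref{sec:proof} does not depend on it.

\subsection{Informal Analysis}
\label{sec:informal}

We compare the weight of a suboptimal arm with a number $\phi$ that grows with
the estimation error of the arm and is exponentially small on average. If the
weight is below $\phi$, the arm is rarely pulled. If it is above, then both the
error and the empirical gap of the arm are small. This is possible only if the
optimal arm is underestimated, and by so much that its own $\phi$ exceeds the
reciprocal of its weight. Such rounds can be charged to pulls of the optimal
arm, at a price of $\phi$ per pull.

\subsection{Regret Bound}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix an arm $i > 1$. Let $\eps = \Delta_i / 3$ and
$\lambda = 2 \eps^2 / \theta$. For $j \in \set{1, i}$ and $s \geq 1$, define
\begin{align}
  \phi_j(s)
  = \exp\left[\frac{2 s}{\theta}
  \left((\bar{\mu}_{j, s} - \mu_j)^2 - \eps^2\right)\right].
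  \label{eq:phi}
\end{align}
By \eqref{eq:hoeffding} with $x^2 = \theta \log(u) / (2 s)$, we have
$\prob{e^{\lambda s} \phi_j(s) \geq u} \leq 2 u^{- \theta}$ for $u \geq 1$. So
\begin{align}
  \E{\phi_j(s)}
  \leq e^{- \lambda s} \left(1 + \int_1^\infty 2 u^{- \theta} \dif u\right)
  = C e^{- \lambda s}\,.
  \label{eq:mean}
\end{align}

\textbf{One round:} We claim that in every round $t > K$,
\begin{align}
  p_{i, t}
  \leq \min \set{p_{i, t}, \, \phi_i(T_{i, t - 1})} +
  p_{1, t} \, \phi_1(T_{1, t - 1})\,.
  \label{eq:key}
\end{align}
Drop the time indices. There is nothing to prove unless $p_i > \phi_i(T_i)$.
Then $w_i \geq p_i > \phi_i(T_i)$, and taking logarithms gives
$g_i^2 + (\hat{\mu}_i - \mu_i)^2 < \eps^2$. Since $\hat{\mu}_j + g_j$ is the
same for all arms $j$,
\begin{align*}
  \hat{\mu}_1 + g_1 = \hat{\mu}_i + g_i < \mu_i + 2 \eps = \mu_1 - \eps\,.
\end{align*}
Hence $(\mu_1 - \hat{\mu}_1)^2 \geq (g_1 + \eps)^2 \geq g_1^2 + \eps^2$, which
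says that $\phi_1(T_1) \geq 1 / w_1$. As $w_i \leq 1$, we get
$p_i = p_1 w_i / w_1 \leq p_1 \phi_1(T_1)$. This proves \eqref{eq:key}.

\medskip
\textbf{All rounds:} We sum \eqref{eq:key} over $K < t \leq n$ and group each
term by the argument $s$ of $\phi$. For any $j$ and $s$, at most one round has
both $T_{j, t - 1} = s$ and $I_t = j$. Also, $p_{j, t}$ is the conditional mean
of $\I{I_t = j}$ given $H_{t - 1}$, and $H_{t - 1}$ determines both
$\I{T_{j, t - 1} = s}$ and $\I{T_{j, t - 1} = s} \phi_j(s)$. Therefore,
\begin{align*}
  \E{\sum_t \I{T_{i, t - 1} = s} \min \set{p_{i, t}, \phi_i(s)}}
  & \leq \min \set{\E{\sum_t \I{T_{i, t - 1} = s, I_t = i}}, \,
  n \, \E{\phi_i(s)}} \\
  & \leq \min \set{1, \, n C e^{- \lambda s}}\,, \\
  \E{\sum_t \I{T_{1, t - 1} = s} \, p_{1, t} \, \phi_1(s)}
  & = \E{\phi_1(s) \sum_t \I{T_{1, t - 1} = s, I_t = 1}}
  \leq C e^{- \lambda s}\,,
\end{align*}
by \eqref{eq:mean}. Both bounds are non-increasing in $s$, so their sums over
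$s \geq 1$ are at most their integrals over $s \geq 0$. Adding the initial pull,
\begin{align*}
  \E{T_{i, n}}
  \leq 1 + \int_0^\infty
  \left(\min \set{1, \, n C e^{- \lambda s}} + C e^{- \lambda s}\right) \dif s
  = 1 + \frac{\log(n C) + 1 + C}{\lambda}\,.
\end{align*}
Since $1 + \log C \leq C$ and $1 / \lambda = 9 \theta / (2 \Delta_i^2)$,
multiplying by $\Delta_i$ and summing over $i$ gives \eqref{eq:general}.

\medskip
\textbf{Constants:} Let $\theta = 8$, so that $2 C < 3$. If $n \geq 8$, then
$\log n > 2$ and
$36 (\log n + 2 C) \leq 90 \log n \leq 16 (2 e + 1) \log n$. Thus
\eqref{eq:general} implies \eqref{eq:original}. If $n \leq 7$, then
\eqref{eq:original} holds because $T_{i, n} \leq 7 \leq (2 e + 1) + 5$.
\end{proof}

\end{document}
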